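# Ensemble minimaxity with nearly optimal nonparametric empirical Bayes regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of $p\ge3$ normal means from independent observations with known, arbitrarily unequal variances. We construct one estimator with two properties. First, it improves on the usual estimator in every coordinate under every exchangeable prior, and so is ensemble minimax. Second, suppose that the means are drawn independently from an unknown distribution on $[-M,M]$, where $M$ is at least the largest standard deviation. Then, for every set of variances, its worst-case excess over the Bayes risk is within a factor $O(\log^7p)$ of the smallest possible. Estimators that are minimax in the ordinary sense cannot have the second property. With unit variances our estimator is minimax in the ordinary sense, and at every fixed mean vector $\theta$ its total risk exceeds that of the best separable rule by at most $O((1+\|\theta\|_\infty)\log^5p)$.

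*AMS subject classifications:* Primary 62C20; secondary 62C12, 62C25.

*Keywords:* compound decision, ensemble minimaxity, nonparametric empirical Bayes, Stein estimation.

## 1. Introduction

Let $X\sim N_p(\theta,\Sigma)$, where $p\ge3$ and $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$ is known, with
$$\sigma_1^2\ge\dots\ge\sigma_p^2>0 .$$
An estimator $\delta$ of $\theta$ has risk $R(\delta,\theta)=E\|\delta(X)-\theta\|^2$. The usual estimator $X$ is minimax, with risk $\operatorname{tr}\Sigma$.

For equal variances, James and Stein (1961) showed that shrinkage improves on $X$. For unequal variances their estimator need not be minimax (Brown, 1975). The minimax estimators of Berger (1976) shrink the noisiest coordinates least, and Casella (1980) showed that minimaxity can conflict with the natural pattern of shrinkage.

Following Efron and Morris (1973), one may instead average the risk over the priors
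$$\mathcal P_\star=\{N_p(0,\tau I):\tau>0\}.$$
Brown, Nie and Xie (2011) called an estimator *ensemble minimax* when these averages never exceed $\operatorname{tr}\Sigma$. Maruyama, Brown and George (2022) proved this property for
$$\Big(I-\frac{(p-2)\Sigma}{(p-2)\sigma_1^2+\|X\|^2}\Big)X$$
and for a generalized Bayes estimator. Morris and Lysy (2012) discussed a coordinatewise version. In these papers both the guarantee and the Bayes rule being imitated come from a normal prior. When the means are skewed, sparse or clustered, the Bayes rule is nonlinear, and its risk can be far below that of any linear rule.

Nonparametric empirical Bayes methods, which begin with Robbins (1951), aim at this smaller risk.

- For equal variances and fixed bounded means, Jiang and Zhang (2009) came within $O(p^{-1/2}\log^{5/2}p)$ of the best separable rule in root mean squared error. Ignatiadis and Kankanala (2026) obtained this rate for a Dirichlet process mixture, against the best permutation equivariant rule.
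- For equal variances and bounded i.i.d. means, the optimal total regret has order $(\log p/\log\log p)^2$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026).
- Jiang (2020) and Soloff, Guntuboyina and Sen (2025) treated unequal variances that are bounded away from zero and infinity.

These results do not guarantee an improvement on $X$ at a given $p$. The estimator of Weinstein, Ma, Brown and Zhang (2018) is minimax, but its benchmark is linear.

We show that an exact guarantee and nonparametric efficiency can be had together, for every $\Sigma$. Our estimator $\delta^*$ depends only on $X$ and $\Sigma$. It satisfies
$$E(\delta_i^*-\theta_i)^2<\sigma_i^2\quad\text{for every $i$ and every exchangeable prior.}$$
For i.i.d. means from any distribution on $[-M,M]$ with $M\ge\sigma_1$, its total risk exceeds the Bayes risk by at most $C(\log p)^6\Lambda(\Sigma,M)$, where
$$\Lambda(\Sigma,M)=\sum_{i=1}^p\min\Big(\sigma_i^2,\frac{M\sigma_i}{p}\Big)\le M\sigma_1. \tag{1.1}$$
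In the worst case over such distributions, no estimator can do better than $c\Lambda(\Sigma,M)/\log p$. Here and below, $C$ and $c$ are positive universal constants that may change from line to line. Thus ensemble minimaxity costs at most logarithmic factors. We have not optimized these factors, and for equal variances and i.i.d. means they are larger than those of Chen and Wu (2026).

Section 2 sets out the two criteria and shows why ordinary minimaxity has to be given up. Section 3 contains the construction, the risk bounds and the lower bound. Three lemmas on normal mixtures are proved in Appendix A.

## 2. Minimaxity, ensemble minimaxity and Robbins's viewpoint

For a prior $\pi$, write
$$\bar R_i(\delta,\pi)=\int E_\theta(\delta_i-\theta_i)^2\,\pi(d\theta),\qquad \bar R(\delta,\pi)=\sum_{i=1}^p\bar R_i(\delta,\pi).$$
Let $\mathcal P_{\rm ex}$ be the class of all exchangeable probability distributions on $\mathbb R^p$. It contains $\mathcal P_\star$ and all i.i.d. priors. It also contains the uniform distribution on the rearrangements of any fixed vector, which describes an experiment in which sample sizes are allotted to fixed means at random.

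The Bayes risks over $\mathcal P_\star$ have supremum $\operatorname{tr}\Sigma$. Hence $\delta$ is ensemble minimax with respect to $\mathcal P_{\rm ex}$ exactly when $\bar R(\delta,\pi)\le\operatorname{tr}\Sigma$ for all $\pi\in\mathcal P_{\rm ex}$.

Robbins's criterion compares $\delta$ with an oracle. For a distribution $G$ on $\mathbb R$, let $t_{G,v}$ be the Bayes rule for estimating $\xi\sim G$ from one $N(\xi,v)$ observation, and let $r(G,v)$ be its Bayes risk. If $G'$ is a random distribution with mean $G$, then using $t_{G,v}$ in place of $t_{G',v}$ shows that
$$E\,r(G',v)\le r(G,v). \tag{2.1}$$

Let $G_\theta$ be the empirical distribution of the coordinates of $\theta$. When $\Sigma=vI$, the least risk of a separable rule $(t(X_1),\dots,t(X_p))$ is $p\,r(G_\theta,v)$. For general $\Sigma$ and the i.i.d. prior $G^p$, the regret is
$$\mathrm{Reg}(\delta,G)=\bar R(\delta,G^p)-\sum_i r(G,\sigma_i^2)=\sum_iE\{\delta_i(X)-t_{G,\sigma_i^2}(X_i)\}^2. \tag{2.2}$$

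Ordinary minimaxity is incompatible with small regret. This is a form of Casella's objection, and it follows from the argument of Blyth (1951).

**Proposition 2.1.** *Let $\Sigma=\mathrm{diag}(1,\epsilon,\dots,\epsilon)$ with $\eta=(p-1)\epsilon\le1$. If $\delta$ is minimax in the ordinary sense, then*
$$R(\delta,0)^{1/2}\ge1-\eta-\sqrt2\,\eta^{1/4}.$$

*Proof.* Put $h=\delta_1-(1-\eta)X_1$. Take $\theta_1\sim N(0,\eta^{-1}-1)$ and $\theta_2=\dots=\theta_p=0$. The Bayes risk of $\delta_1$ is $1-\eta+Eh^2$, and it is at most $\operatorname{tr}\Sigma=1+\eta$. So $Eh^2\le2\eta$.

The density of $X$ at $\theta=0$ is at most $\eta^{-1/2}$ times its marginal density under this prior. Thus $E_0h^2\le2\eta^{1/2}$, and the triangle inequality gives the result. ∎

When $G$ is the point mass at zero, the regret is $R(\delta,0)$. As $\epsilon\to0$, every ordinary minimax estimator therefore has regret at least $1-o(1)$, whereas $\Lambda(\Sigma,1)\to1/p$.

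## 3. Ensemble minimaxity and regret

### 3.1. A general theorem

We first reduce the problem to equal variances. The device is to add noise and then take a conditional expectation. Brown, Greenshtein and Ritov (2013) used a device of this kind for Poisson means.

Let $i\in I\subset\{1,\dots,p\}$, $n=|I|$ and $s\ge\max_{j\in I}\sigma_j^2$. With independent standard normal variables $Z_j$, independent of $X$, put
$$Y_j=X_j+(s-\sigma_j^2)^{1/2}Z_j,\qquad j\in I.$$
Then $Y\sim N_n(\theta_I,sI_n)$. Let $d$ be a permutation equivariant estimator for this model, with $d(y)-y$ bounded and with risk $R_s(d,\cdot)$. Define
$$\delta_i(X)=X_i+\frac{\sigma_i^2}{s}\,E[d_i(Y)-Y_i\mid X]. \tag{3.1}$$

**Theorem 3.1.** *For every $\pi\in\mathcal P_{\rm ex}$,*
$$\bar R_i(\delta,\pi)-\sigma_i^2\le\frac{\sigma_i^4}{s^2}\Big\{\frac1nE_\pi R_s(d,\theta_I)-s\Big\}.$$

*Proof.* Fix $\theta$, and put $\lambda=\sigma_i^2/s$ and $g=d_i(Y)-Y_i$. Joint normality gives $E[X_i-\theta_i\mid Y]=\lambda(Y_i-\theta_i)$. By Jensen's inequality,
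$$\begin{aligned}E(\delta_i-\theta_i)^2-\sigma_i^2&\le E(X_i+\lambda g-\theta_i)^2-\sigma_i^2\\&=\lambda^2E\{2(Y_i-\theta_i)g+g^2\}\\&=\lambda^2\{E(d_i(Y)-\theta_i)^2-s\}.\end{aligned}$$
Now average over $\pi$. Since $\theta_I$ is exchangeable and $d$ is equivariant, all $n$ coordinates of $d$ have the same average risk. ∎

The main task is therefore to find, for equal variances, a rule that is exactly minimax and has small regret.

### 3.2. A minimax average of generalized Bayes estimators

In this subsection the variance is one. Let $\phi_v$ be the $N(0,v)$ density, let $\phi=\phi_1$, and put $f_H(y)=\int\phi(y-x)H(dx)$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

Consider the hierarchical prior under which the means are i.i.d. from
$$H=\sum_{l=1}^qw_l\,N(a_l,\tau). \tag{3.2}$$
The number of components $q$ takes the value $j\ge1$ with probability $2^{-j}$. Given $q$, the $a_l$ are independent standard Cauchy variables, and $w$ is independent of them and uniform on the simplex. Independently, $\tau$ has *Lebesgue measure on $(0,\infty)$*. Denote the resulting measure on $H$ by $\Pi$.

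The flat prior on $\tau$ makes the prior on the means a mixture of translates of the harmonic prior of Stein (1981). It therefore falls under the multiple shrinkage theory of George (1986).

For $k\ge3$ observations, the marginal density and the generalized Bayes estimator are
$$m_k(y)=\int\prod_{j=1}^kf_H(y_j)\,\Pi(dH),\qquad b^{(k)}(y)=y+\nabla\log m_k(y).$$
For $n\ge3$ observations we average these rules over subsamples:
$$d^{(n)}_j(y)=\frac1{n-2}\sum_{k=3}^n\binom{n-1}{k-1}^{-1}\sum_{J\ni j,\ |J|=k}b^{(k)}_j(y_J). \tag{3.3}$$
Here $b_j^{(k)}(y_J)$ is the component that estimates $\theta_j$. The rule $d^{(n)}$ is permutation equivariant. Averaging over sample sizes allows the chain rule for KL to be used, as in Barron (1987).

Let $N(\theta)$ be the number of intervals $[l,l+1)$, $l\in\mathbb Z$, that contain a coordinate of $\theta$.

**Theorem 3.2.** *Let $n\ge3$ and $Y\sim N_n(\theta,I_n)$, with $\theta\in\mathbb R^n$ arbitrary.*

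1. *The function $d^{(n)}(y)-y$ is bounded, and $R(d^{(n)},\theta)<n$. In particular, $d^{(n)}$ is minimax in the ordinary sense.*
2. *We have*
$$R(d^{(n)},\theta)-n\,r(G_\theta,1)\le C\,N(\theta)(\log n)^4\log(n+\|\theta\|_\infty),$$
*and consequently*
$$R(d^{(n)},\theta)-n\,r(G_\theta,1)\le C(1+\|\theta\|_\infty)(\log n)^5. \tag{3.4}$$

*Proof.* [Part 1] The function $m_k$ is a probability mixture of translates of
$$u(y)=\int_0^\infty\prod_{j=1}^k\phi_{1+\tau}(y_j)\,d\tau .$$
For $k\ge3$, $u$ and its first two derivatives are bounded. The heat equation gives $\Delta u=-2\prod_j\phi(y_j)$, so $\Delta m_k<0$.

The posterior mean of $(\theta_j-y_j)^2$ is $1+\partial_j^2m_k/m_k$. These $k$ numbers are nonnegative and have sum less than $k$. Hence $\nabla\log m_k$ and $\partial_j^2\log m_k$ are bounded. Stein's (1981) identity now gives, for every $\mu\in\mathbb R^k$,
$$R(b^{(k)},\mu)-k=E\Big[2\frac{\Delta m_k}{m_k}-\|\nabla\log m_k\|^2\Big]<0. \tag{3.5}$$

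For the rest of the proof, let $\vartheta$ be a uniformly random rearrangement of $\theta$, and let $Y\mid\vartheta\sim N_n(\vartheta,I_n)$. Put
$$e_k=E\{b_1^{(k)}(Y_1,\dots,Y_k)-\vartheta_1\}^2 .$$
Convexity of the loss and equivariance give
$$\frac1nR(d^{(n)},\theta)\le\frac1{n-2}\sum_{k=3}^ne_k. \tag{3.6}$$
By exchangeability and (3.5), $e_k=k^{-1}E\,R(b^{(k)},(\vartheta_1,\dots,\vartheta_k))<1$. This proves Part 1.

[Part 2] By Part 1 we may assume $n\ge4$. Write $G=G_\theta$, $A=\|\theta\|_\infty$, $N=N(\theta)$ and $L=\log n$. Let $P_k$ be the density of $(Y_1,\dots,Y_k)$, and put
$$K_k=E\log\frac{P_k(Y_1,\dots,Y_k)}{m_k(Y_1,\dots,Y_k)}.$$
These numbers are finite, because both logarithms are bounded in absolute value by quadratic functions.

Fix $k\ge4$. Let $G_k$ be the true conditional distribution of $\vartheta_1$ given $Y_2,\dots,Y_k$. Let $H_k$ be the posterior mean of $H$ under $\Pi$, given the same observations. It is a probability distribution, because $m_{k-1}<\infty$. We have
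$$P_k(y)=P_{k-1}(y_2,\dots,y_k)f_{G_k}(y_1),\qquad m_k(y)=m_{k-1}(y_2,\dots,y_k)f_{H_k}(y_1).$$
It follows that
$$K_k-K_{k-1}=E\,\mathrm{KL}(f_{G_k}\|f_{H_k}), \tag{3.7}$$
and that $b_1^{(k)}(y)=t_{H_k,1}(y_1)$, which is the leave-one-out formula of Datta (1991).

Conditioning on $Y_2,\dots,Y_k$ therefore gives
$$e_k=E\,r(G_k,1)+E\,\mathcal J(G_k,H_k),\qquad \mathcal J(F,H)=\int\Big(\frac{f_F'}{f_F}-\frac{f_H'}{f_H}\Big)^2f_F .$$
The mean of $G_k$ is $G$, so the first term is at most $r(G,1)$ by (2.1). Since $G_k$ is supported on the coordinates of $\theta$, Lemma A.1 and (3.7) yield
$$e_k\le r(G,1)+CL^3(K_k-K_{k-1})+CN/n .$$
Substitute this in (3.6), and use $e_3<1$. The sum telescopes to give
$$R(d^{(n)},\theta)-n\,r(G,1)\le CL^3(K_n-K_3)+CN. \tag{3.8}$$

Adding the bounds in Lemmas A.2 and A.3 gives
$$K_n\le CNL\log(n+A).$$
On the other side, $m_3\le2(2\pi)^{-3/2}<1$. Each $Y_j$ has variance at most $1+A^2$, so the maximum entropy property of the normal distribution gives
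$$K_3\ge E\log P_3\ge-\tfrac32\log\{2\pi e(1+A^2)\}.$$
Together with (3.8), these prove the first bound of Part 2.

If $A\le n$, then (3.4) follows from $N\le2A+2$ and $\log(n+A)\le2L$. If $A>n$, it follows from Part 1. ∎

**Remark 3.1.** The bound (3.4) concerns total squared error at fixed means. When $r(G_\theta,1)$ is of order one, the root mean squared error rate quoted in Section 1 translates into a total regret of order $\sqrt n\log^{5/2}n$. For bounded means, (3.4) is polylogarithmic.

### 3.3. An ensemble minimax estimator for arbitrary variances

Let
$$n_i=\#\{j:\sigma_j^2\le\sigma_i^2\}\ge p-i+1 .$$
If $n_i\ge3$, take $I=\{j:\sigma_j^2\le\sigma_i^2\}$ and $s=\sigma_i^2$. Otherwise take $I=\{p-2,p-1,p\}$ and $s=\sigma_{p-2}^2$. Define $\delta_i^*$ by (3.1), with
$$d(y)=\sqrt s\;d^{(|I|)}(y/\sqrt s).$$
Apart from at most two exceptions, each mean thus borrows strength from the observations that are at least as precise as its own. When $\Sigma=I$, we have $\delta^*=d^{(p)}$.

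**Theorem 3.3.** *Let $p\ge3$, and let $\sigma_1^2\ge\dots\ge\sigma_p^2>0$ be arbitrary.*

1. *For every $\pi\in\mathcal P_{\rm ex}$ and every $i$, we have $\bar R_i(\delta^*,\pi)<\sigma_i^2$. In particular, $\delta^*$ is ensemble minimax with respect to $\mathcal P_{\rm ex}$.*
2. *For every $\pi\in\mathcal P_{\rm ex}$ and every $i$,*
$$\bar R_i(\delta^*,\pi)\le E_\pi\,r(G_\theta,\sigma_i^2)+C(\log p)^5\,\frac{\sigma_i(\sigma_i+E_\pi\|\theta\|_\infty)}{n_i}.$$
3. *If $M\ge\sigma_1$ and $G$ is supported on $[-M,M]$, then*
$$\mathrm{Reg}(\delta^*,G)\le C(\log p)^6\Lambda(\Sigma,M).$$

*Proof.* [Part 1] Combine Theorem 3.1 with Part 1 of Theorem 3.2.

[Part 2] If $n_i\le2$, the claim follows from Part 1 once $C\ge2$. Otherwise $s=\sigma_i^2$, and Theorem 3.1 together with the rescaled form of (3.4) gives
$$\bar R_i(\delta^*,\pi)\le\frac1{n_i}E_\pi R_s(d,\theta_I)\le E_\pi\,r(G_{\theta_I},\sigma_i^2)+C(\log n_i)^5\,\frac{\sigma_i(\sigma_i+E_\pi\|\theta_I\|_\infty)}{n_i}.$$
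By exchangeability, the conditional mean of $G_{\theta_I}$ given $G_\theta$ is $G_\theta$. Now apply (2.1).

[Part 3] Under $G^p$, (2.1) gives $E\,r(G_\theta,\sigma_i^2)\le r(G,\sigma_i^2)$. Put $\alpha_i=\min(p\sigma_i^2,M\sigma_i)$. By Parts 1 and 2, the regret in coordinate $i$ is at most
$$\min\Big\{\sigma_i^2,\ C(\log p)^5\frac{M\sigma_i}{n_i}\Big\}\le C(\log p)^5\frac{\alpha_i}{p-i+1}.$$
The $\alpha_i$ are nonincreasing in $i$, while $1/(p-i+1)$ is increasing. Chebyshev's sum inequality gives
$$\sum_i\frac{\alpha_i}{p-i+1}\le\Big(\frac1p\sum_i\alpha_i\Big)\sum_{j=1}^p\frac1j\le(1+\log p)\,\Lambda(\Sigma,M).\qquad∎$$

**Remark 3.2.** Part 1 needs no moment condition, and it applies simultaneously to all weighted sums of the coordinate losses. Part 2 applies to fixed means with randomly allotted variances, and the benchmark is then the oracle that knows $G_\theta$. It also covers unbounded priors. For example, $E_\pi\|\theta\|_\infty=O(\sqrt{\log p})$ when the marginal distribution is a fixed sub-Gaussian law. We do not claim that $\delta^*$ is admissible.

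### 3.4. A lower bound

Part 3 of Theorem 3.3 is optimal up to logarithmic factors for each $\Sigma$, even among estimators that are not required to be ensemble minimax.

**Theorem 3.4.** *Let $p\ge3$ and $M\ge\sigma_1$. For every estimator $\delta$,*
$$\sup_{G:\,G([-M,M])=1}\mathrm{Reg}(\delta,G)\ge\frac{c\,\Lambda(\Sigma,M)}{\log p}.$$

*Proof.* For $0<s\le\sigma_1$, let $S(s)=\{i:s/2<\sigma_i\le s\}$. We show that
$$\sup_G\mathrm{Reg}(\delta,G)\ge c\sum_{i\in S(s)}\min(\sigma_i^2,M\sigma_i/p). \tag{3.9}$$

This suffices. The coordinates with $\sigma_i\le\sigma_1/p$ contribute at most $\sigma_1^2/p$ to (1.1), which is no more than the term $i=1$. The remaining coordinates therefore carry at least half of $\Lambda(\Sigma,M)$, and they are covered by $\lceil\log_2p\rceil$ sets $S(2^{-j}\sigma_1)$.

To prove (3.9) we use Assouad's method. Rescale so that $s=2$, and hence $M\ge2$. Put
$$K=\min(p,\lfloor M/2\rfloor),\qquad \epsilon^2=\frac K{16p},\qquad z_l=-M+4l-2\quad(1\le l\le K).$$
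For $\xi\in\{-1,1\}^K$, let $G_\xi$ give mass $(1\pm\epsilon\xi_l)/(2K)$ to the point $z_l\pm1$, for each $l$. These distributions are supported on $[-M,M]$.

Fix $i\in S(2)$, so that $1<\sigma_i\le2$. Let $g_\xi/K$ be the marginal density of $X_i$ under $G_\xi$, and let $t_\xi(y)=y+\sigma_i^2g_\xi'(y)/g_\xi(y)$ be the Bayes rule. The function $g_\xi$ is a sum of normal densities with centres spaced two apart and coefficients in $[3/8,5/8]$. Thus $g_\xi+|g_\xi'|\le C$ everywhere, and $g_\xi\ge c$ on each $[z_l-1,z_l+1]$.

Suppose that $\xi$ and $\zeta$ differ only in place $l$. Then
$$D(y)=g_\xi(y)-g_\zeta(y)=\pm\epsilon\{\phi_{\sigma_i^2}(y-z_l-1)-\phi_{\sigma_i^2}(y-z_l+1)\}.$$
This function satisfies $D(z_l)=0$, $|D'(z_l)|\ge c\epsilon$ and $|D'|+|D''|\le C\epsilon$. Hence there is a universal $c_0\in(0,1]$ such that
$$|t_\xi-t_\zeta|=\sigma_i^2\,\frac{|D'g_\zeta-Dg_\zeta'|}{g_\xi g_\zeta}\ge c\epsilon\quad\text{on }B_l=[z_l-c_0,z_l+c_0].$$

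Moreover,
$$\mathrm{KL}(G_\xi\|G_\zeta)\le\chi^2(G_\xi\|G_\zeta)\le\frac{4\epsilon^2}{K(1-\epsilon)}\le\frac1{3p}.$$
By data processing and Pinsker's inequality, the two laws of $(X_j)_{j\ne i}$ are at total variation distance less than $1/2$. These observations are independent of $X_i$. Using $(a-t_\xi)^2+(a-t_\zeta)^2\ge(t_\xi-t_\zeta)^2/2$, we obtain
$$\begin{aligned}&E_\xi[(\delta_i-t_\xi(X_i))^2;X_i\in B_l]+E_\zeta[(\delta_i-t_\zeta(X_i))^2;X_i\in B_l]\\&\qquad\ge\frac1{4K}\int_{B_l}(t_\xi-t_\zeta)^2\min(g_\xi,g_\zeta)\ \ge\ \frac{c\epsilon^2}K .\end{aligned}$$

Sum over the disjoint intervals $B_l$ and average over $\xi$. The average of the $i$th term in (2.2) is then at least
$$c\epsilon^2\ge c\min(\sigma_i^2,M\sigma_i/p).$$
The same distributions $G_\xi$ serve for all $i\in S(2)$, and all terms of (2.2) are nonnegative. This proves (3.9). ∎

## Appendix A. Three lemmas on normal mixtures

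We keep the notation of the proof of Theorem 3.2. Thus $n\ge4$, $L=\log n$, $\theta\in\mathbb R^n$ is fixed, $G=G_\theta$ and $A=\|\theta\|_\infty$. The $N$ unit intervals counted by $N(\theta)$ are called *cells*.

The first lemma is a version of an inequality of Jiang and Zhang (2009). Using KL in place of the Hellinger distance removes the need to regularize the Bayes rule.

**Lemma A.1.** *If $F$ is a probability distribution supported on the union of the cells, and $H$ is any probability distribution, then*
$$\mathcal J(F,H)\le CL^3\,\mathrm{KL}(f_F\|f_H)+CN/n .$$

*Proof.* Put $f=f_F$, $g=f_H$, $D=f-g$, $\rho=n^{-4}$ and $w=1/(f+g+\rho)$. Write $\mathrm{KL}=\mathrm{KL}(f\|g)$ and $\|h\|_w^2=\int h^2w$. Then
$$\|D\|_w^2\le2\int(\sqrt f-\sqrt g)^2\le2\,\mathrm{KL}. \tag{A.1}$$

Let $\xi\sim F$, and let $y$ be an observation from $N(\xi,1)$. Then $f'(y)/f(y)=E[\xi-y\mid y]$ and $E[e^{(\xi-y)^2/2}\mid y]\le1/f(y)$. Jensen's inequality, applied to $F$ and likewise to $H$, gives
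$$(f'/f)^2\le2\log(1/f),\qquad(g'/g)^2\le2\log(1/g). \tag{A.2}$$
Since $x\sqrt{\log(1/x)}$ increases on $(0,\rho]$, we get $|f'|\le\sqrt{8L}\max(f,\rho)$, and similarly for $g$. Hence
$$|(\log w)'|\le6\sqrt L. \tag{A.3}$$

*Step 1: a bound for $D'$.* Let
$$\psi(x)=e^{-Lx^2/2}\,\frac{\sin(6Lx)}{\pi x}.$$
Its Fourier transform is $\hat\psi(\omega)=P(|\omega+\sqrt LZ|\le6L)$, where $Z$ is standard normal. Thus $0\le\hat\psi\le1$, and $1-\hat\psi(\omega)\le2e^{-9L/2}$ for $|\omega|\le3L$.

We also have $|\hat D(\omega)|\le2e^{-\omega^2/2}$. Plancherel's theorem, with the integral split at $|\omega|=3L$, gives
$$\int(D'-D*\psi')^2\le C(e^{-9L}+e^{-9L^2/2})\le Cn^{-6}.$$
Since $w\le n^4$, it follows that $\|D'-D*\psi'\|_w^2\le Cn^{-2}$.

The identity $\sin(6Lx)/x=\int_0^{6L}\cos(ux)\,du$ shows that $|\psi'(x)|\le CL^2(1+|x|)e^{-Lx^2/2}$. By Minkowski's inequality and (A.3),
$$\|D*\psi'\|_w\le\|D\|_w\int|\psi'(x)|e^{3\sqrt L|x|}\,dx\le CL^{3/2}\|D\|_w .$$
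With (A.1), this gives
$$\|D'\|_w^2\le CL^3\,\mathrm{KL}+Cn^{-2}. \tag{A.4}$$

*Step 2: the set where $f\ge\rho$ and $g\ge f/8$.* Here $f/g^2\le Cw$, and $(f'/f)^2\le8L$ by (A.2). Therefore
$$f\Big(\frac{f'}f-\frac{g'}g\Big)^2=\frac f{g^2}\Big(D'-D\frac{f'}f\Big)^2\le Cw\,(D'^2+LD^2).$$
By (A.1) and (A.4), this set contributes at most $CL^3\,\mathrm{KL}+Cn^{-2}$ to $\mathcal J(F,H)$.

*Step 3: the remaining sets.* Let $\kappa=f\log(f/g)-f+g$, so that $\kappa\ge0$ and $\int\kappa=\mathrm{KL}$. By (A.2),
$$f\Big(\frac{f'}f-\frac{g'}g\Big)^2\le8f\log\frac1f+4f\log\frac fg\le4\kappa+f\Big(4+8\log\frac1f\Big).$$
Where $f\ge\rho$ and $g<f/8$, we have $\kappa\ge(\log8-1)f\ge f$, so the right side is at most $CL\kappa$.

Where $f<\rho$, the right side is at most $4\kappa+Cf^{3/4}\le4\kappa+Cf^{1/2}/n$. Finally, $f(y)$ is at most $\phi$ evaluated at the distance from $y$ to the nearest cell, so $\int f^{1/2}\le CN$. Adding the three contributions completes the proof. ∎

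The next lemma compares sampling the means without and with replacement. Han and Niles-Weed (2024) proved bounds of this kind in the stronger $\chi^2$ divergence. We give a direct proof with the dependence on $N$ that we need.

**Lemma A.2.** *We have $\mathrm{KL}(P_n\|f_G^{\otimes n})\le CNL^2$.*

*Proof.* We represent each observation as the output of a fixed channel with a discrete input. Put $h=L^{-1/2}$ and $\eta=3n^{-4}$. For all $x$ and $y$,
$$h\sum_{l\in\mathbb Z}\phi_{1/2}(lh-x)\,\phi_{1/2}(y-lh)=\phi(y-x)\;h\sum_{l\in\mathbb Z}\phi_{1/4}\Big(lh-\frac{x+y}2\Big).$$
By Poisson summation, the factor multiplying $\phi(y-x)$ differs from one by at most $2\sum_{k\ge1}n^{-\pi^2k^2/2}\le\eta$.

Set $Q_j(l)=h\,\phi_{1/2}(lh-\theta_j)/(1+\eta)$. Then
$$\phi(y-\theta_j)=\sum_lQ_j(l)\,\phi_{1/2}(y-lh)+\epsilon_j\nu_j(y),$$
where $\nu_j$ is a probability density and $0\le\epsilon_j\le2\eta$.

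Adjoin letters $1^*,\dots,n^*$ to $\mathbb Z$, and let $Q_j$ give its remaining mass $\epsilon_j$ to $j^*$. Consider the channel that sends $l\in\mathbb Z$ to $N(lh,1/2)$ and $j^*$ to $\nu_j$. It sends $Q_j$ to $N(\theta_j,1)$.

Draw one letter from each $Q_j$, independently, and shuffle the letters. The channel turns this sequence into one with density $P_n$. It turns $n$ i.i.d. letters from $\bar Q=n^{-1}\sum_jQ_j$ into a sequence with density $f_G^{\otimes n}$. By data processing, it suffices to bound the divergence between the two sequences of letters.

Both sequences are exchangeable, so this divergence equals that between their vectors of counts. Let $T_l$ be the count of letter $l$ in the first sequence, and put $\mu_l=ET_l=n\bar Q(l)$. Probabilities are at most one, so the divergence is at most
$$-E\log\Big\{n!\prod_l\frac{(\mu_l/n)^{T_l}}{T_l!}\Big\}\le E\sum_{l:\,T_l\ge1}\Big\{1+\frac L2+T_l\log\frac{T_l}{\mu_l}\Big\}.$$
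Here we used $n!\ge(n/e)^n$, and $T!\le e\sqrt T\,(T/e)^T$ for $T\ge1$.

Each $T_l$ is a sum of independent Bernoulli variables, so $ET_l^2\le\mu_l^2+\mu_l$. Jensen's inequality under the size-biased law of $T_l$ gives
$$E\,T_l\log(T_l/\mu_l)\le\mu_l\log(1+1/\mu_l)\le\min(1,\sqrt{\mu_l}).$$
Also $P(T_l\ge1)\le\min(1,\sqrt{\mu_l})$. The divergence is therefore at most
$$(2+L/2)\sum_l\min(1,\sqrt{\mu_l}).$$

The starred letters contribute at most $n\sqrt{2\eta}\le1$ to this sum. For $l\in\mathbb Z$ we have $\mu_l\le ne^{-x_l^2}$, where $x_l$ is the distance from $lh$ to the nearest cell. Each cell thus contributes at most $C\sqrt L/h=CL$, and the lemma follows. ∎

The last lemma uses moment matching, as in Ghosal and van der Vaart (2001), and the Hermite expansion bound of Wu and Yang (2020).

**Lemma A.3.** *If $Y$ has density $P_n$, then*
$$E\log\frac{\prod_jf_G(Y_j)}{m_n(Y)}\le CNL\log(n+A).$$

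*Proof.* Let $\ell=\lceil L\rceil$, and let $\nu$ be the conditional distribution of $G$ on a cell. By Carathéodory's theorem, some distribution $\nu^*$ on at most $\ell+1$ of the atoms of $\nu$ has the same first $\ell$ moments as $\nu$.

Translate both distributions to have mean zero, so that they lie in $[-1,1]$. Jensen's inequality gives $f_{\nu^*}\ge e^{-1/2}\phi$. In terms of the Hermite polynomials, which are orthogonal with $\int\mathrm{He}_j^2\,\phi=j!$,
$$f_\nu-f_{\nu^*}=\phi\sum_{j>\ell}\frac{\gamma_j\mathrm{He}_j}{j!},$$
where the differences of moments satisfy $|\gamma_j|\le2$. Hence
$$\mathrm{KL}(f_\nu\|f_{\nu^*})\le\int\frac{(f_\nu-f_{\nu^*})^2}{f_{\nu^*}}\le e^{1/2}\sum_{j>\ell}\frac4{j!}\le Ce^{-\ell}\le\frac Cn .$$
Make this replacement in every cell. We obtain a distribution $G^*$ with $q^*\le N(\ell+1)$ atoms $a_l^*\in[-A,A]$ and weights $w_l^*$. By joint convexity of the divergence,
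$$\mathrm{KL}(f_G\|f_{G^*})\le C/n. \tag{A.5}$$

Now consider the parameters in (3.2) that satisfy
$$q=q^*,\qquad w_l\ge(1-1/n)w_l^*,\qquad|a_l-a_l^*|\le1/n,\qquad1/n\le\tau\le2/n .$$
Their prior measure is at least
$$2^{-q^*}\,n^{-(q^*-1)}\Big[\frac2{n\pi\{1+(A+1)^2\}}\Big]^{q^*}\frac1n=\big[\pi n^2\{1+(A+1)^2\}\big]^{-q^*}.$$
For these parameters, the Cauchy–Schwarz inequality gives
$$\frac{(y-a_l)^2}{1+\tau}\le(y-a_l^*)^2+\frac{(a_l-a_l^*)^2}\tau\le(y-a_l^*)^2+\frac1n .$$
Thus $f_H\ge(1-1/n)(1+2/n)^{-1/2}e^{-1/(2n)}f_{G^*}$ everywhere, and so
$$m_n(y)\ge c\,\big[\pi n^2\{1+(A+1)^2\}\big]^{-q^*}\prod_jf_{G^*}(y_j).$$
Each $Y_j$ has marginal density $f_G$. The expectation in the lemma is therefore at most
$$n\,\mathrm{KL}(f_G\|f_{G^*})+Cq^*\log(n+A),$$
and (A.5) completes the proof. ∎
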